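# Sound Rules for Link Prediction with Mean Aggregation: From Linear Programming to the Theory of the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are given non-negative weights so that the soundness of a rule can be checked by a few forward passes. Morris and Horrocks obtained such a check for mean aggregation (MAGNNs) and applied it to link prediction, through an encoding with a vertex for each linked pair of constants. We ask which rules are sound for the link predictor itself, and how hard they are to check. We determine the sound monotonic rules. They can include symmetry and inversion, which corrects a claim in that work. For ReLU networks with at most three layers, soundness is decided by one linear program. For every fixed depth of four or more, it is complete for the universal theory of the reals, exactly as for weights of either sign. At unbounded depth it is decidable but coNEXPTIME-hard, and the smallest counterexample to a rule can have triply exponential size.

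## 1 Introduction

Graph neural networks (GNNs) are a common tool for predicting the missing links of a knowledge graph. A rule is a reliable account of such predictions when it is *sound*: on every dataset, the model predicts all the facts that the rule derives. Soundness quantifies over infinitely many datasets, and similar problems for unrestricted GNNs are often undecidable [3, 13].

Non-negative weights are the established remedy. With max or sum aggregation, a Datalog rule is then sound as soon as the model derives its head from each instance of its body [11, 16, 17]. Morris and Horrocks [10] treat mean aggregation with non-negative weights (MAGNNs). They reduce the sound rules of a monotonic description logic to a normal form, and check a rule in that form by one forward pass.

These theorems concern node classification, whereas six of the seven benchmarks in [10] are link prediction tasks. There, a dataset is first encoded as a graph with a vertex for each linked pair, and rules are transferred back through the encoding. However, most graphs encode no dataset. A rule can therefore fail the check and still hold on every input that the link predictor will ever see. Which rules are sound for the link predictor, and do non-negative weights still make them easy to check?

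**Our Contribution.** We prove that every sound monotonic rule is subsumed by sound *link rules*, whose bodies describe the facts between the two head constants, in both directions. We then classify the complexity of checking a link rule for a MAGNN with ReLU activations.

| Layers | Soundness of a link rule |
|---|---|
| 2 or 3 | P-complete, decided by one linear program |
| any fixed number $\geq 4$ | $\forall\mathbb{R}$-complete |
| part of the input | coNEXPTIME-hard and in EXPSPACE |

In the last case, we prove that unsoundness is polynomial-time equivalent to the theory of the reals with Boolean universal quantifiers. The upper bounds in the last two rows allow weights of either sign. From four layers onwards, non-negativity thus brings no reduction in complexity. The hardness persists for a single predicate $R$: deciding whether $R(y,x)\to R(x,y)$ is sound for a seven-layer MAGNN is $\forall\mathbb{R}$-complete.

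## 2 Background

**Datasets and Links.** The signature consists of $\delta$ binary predicates. A dataset $D$ is a finite set of facts, with constants $\mathtt{con}(D)$. The vector $\mathbf f_{ab}\in\{0,1\}^\delta$ has $\mathbf f_{ab}[R]=1$ iff $R(a,b)\in D$. Constants $a,b$, possibly equal, are *linked* if $\tau_{ab}:=(\mathbf f_{ab},\mathbf f_{ba})$ is non-zero. We write $N(a)$ for the set of constants linked to $a$.

A *type* is a non-zero vector in $\{0,1\}^{2\delta}$, and it is *atomic* if it is a unit vector. Types are ordered componentwise. The type $\tau^-$ is $\tau$ with its two halves swapped, and $\tau$ is *symmetric* if $\tau=\tau^-$.

**The Pair Encoding.** The encoding of [16, 17] has a vertex $v_a$ labelled $\mathbf 0$ for each constant, and a vertex $v_{a,b}$ labelled $\mathbf f_{ab}$ for each ordered linked pair. For each such pair, undirected edges of colours $1,2,3,4$ join $v_a$ to $v_{a,b}$, $v_b$ to $v_{a,b}$, $v_{a,b}$ to $v_{b,a}$, and $v_a$ to $v_b$, respectively. As in [10], the edges do not depend on which facts link a pair.

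**Graph Neural Networks.** A mean-GNN $\mathcal M$ with $L$ layers has matrices $\mathbf A_\ell,\mathbf B^1_\ell,\dots,\mathbf B^4_\ell$, biases $\mathbf b_\ell$, and a threshold $t$. Its activations $\sigma_\ell$ are continuous, non-decreasing and non-negative. On the encoding of $D$, it computes vectors $\mathbf h^\ell_a$ at $v_a$ and $\mathbf e^\ell_{ab}$ at $v_{a,b}$. Here $\mathbf h^0_a=\mathbf 0$, $\mathbf e^0_{ab}=\mathbf f_{ab}$, and

$$\mathbf e^\ell_{ab}=\sigma_\ell\big(\mathbf b_\ell+\mathbf A_\ell\mathbf e^{\ell-1}_{ab}+\mathbf B^1_\ell\mathbf h^{\ell-1}_a+\mathbf B^2_\ell\mathbf h^{\ell-1}_b+\mathbf B^3_\ell\mathbf e^{\ell-1}_{ba}\big),\tag{1}$$

$$\mathbf h^\ell_a=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf h^{\ell-1}_a+\operatorname*{mean}_{c\in N(a)}\big(\mathbf B^1_\ell\mathbf e^{\ell-1}_{ac}+\mathbf B^2_\ell\mathbf e^{\ell-1}_{ca}+\mathbf B^4_\ell\mathbf h^{\ell-1}_c\big)\Big).\tag{2}$$

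The last layer has one channel per predicate. The set $T_{\mathcal M}(D)$ contains $H(a,b)$ iff $a,b$ are linked and $\mathbf e^L_{ab}[H]\ge t$.

A *MAGNN* is a mean-GNN with non-negative matrices; its biases are unrestricted. In a *ReLU* network, every activation is ReLU, and all parameters are rationals written in binary.

**Soundness and Subsumption.** A rule $r$ has the form $B(x,y)\to H(x,y)$, where $B$ is a first-order formula. The set $T_r(D)$ contains $H(a,b)$ for all $a,b\in\mathtt{con}(D)$ with $D\models B(a,b)$. The rule is *monotonic* if $D\subseteq D'$ implies $T_r(D)\subseteq T_r(D')$. It is *sound* for $\mathcal M$ if $T_r(D)\subseteq T_{\mathcal M}(D)$ for all $D$. A set of rules *subsumes* $r$ if it derives all of $T_r(D)$ on every $D$.

**Theories of the Reals.** The class $\exists\mathbb R$ contains the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ contains their complements. Solvability of a system of quadratic equations is $\exists\mathbb R$-complete [14], and $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [4].

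We write MIX for the truth problem of prenex sentences over $(\mathbb R,0,1,+,\cdot,<)$ whose existential quantifiers range over $\mathbb R$ and whose universal quantifiers range over $\{0,1\}$. Such mixed alternation was studied by Cucker and Briquel [5].

## 3 Sound Rules for Link Prediction

Section 3.1 of [10] concludes that the sound monotonic rules of a MAGNN link predictor reduce to rules of the form

$$R_1(x,y)\land\dots\land R_{m-1}(x,y)\to R_m(x,y).\tag{3}$$

We first show that this conclusion fails, and that neither of the existing checks decides soundness. The node classification results of [10] are not affected.

**Proposition 1.** *Each of the following holds for some ReLU-MAGNN with at most two layers.*

1. *The rule $R(y,x)\to R(x,y)$ is sound, but is not subsumed by sound rules of form (3).*
2. *The rule $R(x,y)\to S(x,y)$ is sound, but the check of [10, Proposition 4] rejects every rule.*
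3. *The network derives the head of $R(x,y)\to S(x,y)$ from each instance of its body, but the rule is unsound.*

This and all later results are proved in full in Appendix A.

### 3.1 Which Monotonic Rules a Link Predictor can Satisfy

**Definition 2.** The *pair rule* with type $\tau=(\mathbf f,\mathbf f')$ and head $H$ is

$$\bigwedge_{\mathbf f[R]=1}R(x,y)\ \land\bigwedge_{\mathbf f'[R]=1}R(y,x)\ \to\ H(x,y).$$

For symmetric $\tau$, adding $x=y$ to the body gives a *loop rule*. A *link rule* is a pair rule or a loop rule.

**Theorem 3.** *Every monotonic rule that is sound for a MAGNN $\mathcal M$ is subsumed by a finite set of link rules that are sound for $\mathcal M$. Conversely, for every set of pair rules, some two-layer ReLU-MAGNN predicts exactly the facts they derive.*

For example, if $R(y,x)\land S(y,z)\to H(x,y)$ is sound, then so is the inversion rule $R(y,x)\to H(x,y)$.

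The proof replaces neighbourhoods by probability distributions.

**Definition 4.** A *context* is a finite set of nodes, where each node $u$ has a probability distribution $\pi_u$ on pairs $(\theta,w)$ of a type and a node. It is *atomic* if only atomic types have positive probability.

For any type $\tau$ and nodes $u,v$, let $\mathbf h^0(u)=\mathbf 0$, let $\mathbf e^0(\tau,u,v)$ be the first half of $\tau$, and let

$$\mathbf e^\ell(\tau,u,v)=\sigma_\ell\big(\mathbf b_\ell+\mathbf A_\ell\mathbf e^{\ell-1}(\tau,u,v)+\mathbf B^1_\ell\mathbf h^{\ell-1}(u)+\mathbf B^2_\ell\mathbf h^{\ell-1}(v)+\mathbf B^3_\ell\mathbf e^{\ell-1}(\tau^-,v,u)\big),\tag{4}$$

$$\mathbf h^\ell(u)=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf h^{\ell-1}(u)+\sum_{\theta,w}\pi_u(\theta,w)\,\mathbf m^\ell(\theta,u,w)\Big),\tag{5}$$

where $\mathbf m^\ell(\theta,u,w)=\mathbf B^1_\ell\mathbf e^{\ell-1}(\theta,u,w)+\mathbf B^2_\ell\mathbf e^{\ell-1}(\theta^-,w,u)+\mathbf B^4_\ell\mathbf h^{\ell-1}(w)$.

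A dataset yields a context on its constants, with $\pi_a$ uniform on $\{(\tau_{ac},c)\mid c\in N(a)\}$. In this context, $\mathbf e^L(\tau_{ab},a,b)=\mathbf e^L_{ab}$. Conversely, any context can be imitated around any link by adding facts.

**Lemma 5.** *Fix a mean-GNN. Let $(a,b)$ have type $\tau$ in $D$, and let $u,v$ be nodes of a context, with $u=v$ if $a=b$. There are datasets $D_n\supseteq D$ in which $(a,b)$ still has type $\tau$, and on which $\mathbf e^L_{ab}$ tends to $\mathbf e^L(\tau,u,v)$.*

**Proposition 6.** *Let $r$ be the pair rule with type $\tau$ and head $H$.*

1. *The rule $r$ is sound for a mean-GNN iff $\mathbf e^L(\tau',u,v)[H]\ge t$ for all $\tau'\ge\tau$ and all nodes $u,v$ of all contexts.*
2. *For a MAGNN, it suffices to consider $\tau'=\tau$ and atomic contexts.*

*The same holds for a loop rule, with $u=v$ and $\tau'$ symmetric.*

*Proof sketch for Theorem 3.* A monotonic rule that derives $H(a,b)$ on $D$ also derives it on every $D_n$. If it is sound, the threshold is therefore met in every context. By Proposition 6, the link rule with type $\tau_{ab}$ is sound. ∎

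### 3.2 Checking Soundness up to Three Layers

**Theorem 7.** *For ReLU-MAGNNs with $L\le3$, soundness of a link rule is decided by one linear program of polynomial size. For $L=2$ and $L=3$, the problem is P-complete.*

The program minimises the argument of the last activation. It thus also applies to the two-layer ReLU–sigmoid models of [10], with the threshold given for that argument. Together with Theorem 3, it decides in polynomial time whether a given prediction has any sound monotonic explanation.

*Proof sketch.* By Jensen's inequality, merging all successors of a node cannot increase the output. This leaves four distributions on atomic types, and the output is a convex piecewise linear function of them. ∎

### 3.3 Checking Soundness from Four Layers

**Theorem 8.** *Consider soundness of link rules for ReLU-MAGNNs.*

1. *For each fixed $L\ge4$, the problem is $\forall\mathbb R$-complete.*
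2. *If $L$ is part of the input, its complement is equivalent to MIX under polynomial-time many-one reductions. The problem is then coNEXPTIME-hard and in EXPSPACE.*

*The lower bounds hold for the rule $R(x,y)\to S(x,y)$. The upper bounds hold for ReLU mean-GNNs with weights of either sign.*

*Proof sketch.* In an atomic context, let $p_j$ be the probability that a link of $u$ carries the predicate $R_j$. Since $1-p_j=\sum_{k\ne j}p_k$, non-negative weights can subtract. They can also multiply: a pair vertex reads $p_k$ from $u$ and keeps it only if its own predicate is $R_j$, so averaging back at $u$ gives $p_jp_k$.

Four layers can thus measure the total error in a system of quadratic equations. Further layers delegate subsystems to successors. Unsoundness is a strict inequality, so we compare the error with a frequency that is itself forced to be extremely small. The upper bounds follow from Proposition 6 and Carathéodory's theorem. ∎

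The same construction shows that testing on small datasets cannot establish soundness.

**Theorem 9.** *For each $k$, there is a four-layer ReLU-MAGNN of size polynomial in $k$ for which $R(x,y)\to S(x,y)$ is unsound, yet every counterexample has more than $2^{2^k}$ constants. With $O(k)$ layers, the same holds with $2^{2^{2^k}}$ constants.*

Finally, the hardness does not depend on a large signature.

**Theorem 10.** *Over the signature $\{R\}$, both lower bounds of Theorem 8 hold for the rule $R(y,x)\to R(x,y)$, with $L\ge7$ in place of $L\geq 4$.*

*Proof sketch.* The proportion of a neighbour's links that are outgoing serves as the name of a predicate. Three layers decode this name, in such a way that a proportion which names no predicate can only raise the output. ∎

## 4 Discussion

**Our Contribution.** A link rule is checked by at most two forward passes for a non-negative max- or sum-GNN. We showed that for a MAGNN the same task amounts to linear programming up to three layers, and to deciding real polynomial systems from four.

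Our results also bear on an experiment in [10]. MAGNNs reach 100% accuracy on the symmetry benchmark WN-sym, yet almost no sound rules are found, and this is attributed to form (3). Symmetry rules can in fact be sound, and the search in [10] could not have found them. Theorem 7 gives an exact test for those models.

**Verifying GNNs.** Benedikt, Lu and Tan [3] study satisfiability for local sum-GNNs with weights of either sign. With ReLU, it is NEXPTIME-complete when only outgoing edges are aggregated, and undecidable on undirected graphs. For mean aggregation, the survey of Kuusisto and Lutz [9, Section 6.3] reports no earlier study of static analysis, and observes that emptiness is decidable for Heaviside activations. We know of no earlier complexity result for mean-GNN link predictors.

**Origins of the Techniques.** Lemma 5 extends the dilution arguments of [10, Theorem 3] and of Schönherr and Lutz [15] to encoded datasets. Sälzer, Bergsträßer and Lin [12] multiply frequencies by gating and averaging, using global means or restricted input graphs. Here the pair vertices do this locally, by acting as target-dependent messages in the sense of Grohe and Rosenbluth [7]. Minimising a convex ReLU network by linear programming is from Amos, Xu and Kolter [1]. Repeated squaring is standard for $\exists\mathbb R$ [14], and our recursive formulas follow Fischer and Rabin [6].

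**Limitations.** Our lower bounds are worst-case, and we have run no experiments. We treat binary predicates and non-strict thresholds only. The rule-based presentation of the encoding in [17, Section 3.2] omits the edges of colours 1 and 2 at $v_{a,b}$ when $\mathbf f_{ab}=\mathbf 0$. Part 1 of Proposition 1 holds for that variant too, but we have not classified it. We leave open four to six layers over one predicate, and the exact position of MIX between NEXPTIME and EXPSPACE.

## A Proofs

### A.1 Proposition 1

Throughout, $t=1$ and all parameters not mentioned are zero.

1. Take one predicate, one layer, and $\mathbf B^3_1=(1)$. The network predicts $R(b,a)$ iff $R(a,b)\in D$. On $\{R(a,b)\}$ with $a\neq b$, a rule of form (3) derives $R(b,a)$ only if its body is empty. It then also derives $R(a,b)$, which is not predicted.

2. Let $\mathbf B^1_1$ and $\mathbf B^2_1$ add all input channels into one hidden channel, and let $\mathbf B^1_2$ copy that channel to $S$. Then $\mathbf e^2_{ab}[S]$ is the mean number of ones in $\tau_{ac}$ over $c\in N(a)$, which is at least 1. So the rule is sound. In the test graphs of [10, Proposition 4], no successor of the tested vertex has a successor, so all outputs at that vertex are 0.

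3. In the same way, compute $\mathbf e^2_{ab}[S]=\operatorname{mean}_{c\in N(a)}\mathbf f_{ac}[R]$. This is 1 on $\{R(a,b)\}$, whether or not $a=b$. It is $1/2$ on $\{R(a,b),R(c,a)\}$ for distinct $a,b,c$. ∎

### A.2 Lemma 5

**Construction.** Give $a,b$ depth 0, and put $\rho(a)=u$ and $\rho(b)=v$. Proceed as follows for each constant $c$ of depth $d<L$ and each pair $(\theta,w)$. Add $\lceil n\,\pi_{\rho(c)}(\theta,w)\rceil$ fresh *children* $c'$ of depth $d+1$. Put $\rho(c')=w$, and add the facts that make $\tau_{cc'}=\theta$. Call the result $D_n$.

A constant $c$ of depth less than $L$ has at least $n$ children and at most $|\mathtt{con}(D)|$ other neighbours. So the fraction of $N(c)$ formed by the children for $(\theta,w)$ tends to $\pi_{\rho(c)}(\theta,w)$, and the fraction of non-children tends to 0. Moreover, the vectors at each layer lie in a bounded set independent of the dataset, by induction on (1) and (2).

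**Convergence.** We claim that, uniformly over constants $c,c'$ of depth at most $L-\ell$,

$$\mathbf h^\ell_c-\mathbf h^\ell(\rho(c))\to\mathbf 0,\qquad \mathbf e^\ell_{cc'}-\mathbf e^\ell(\tau_{cc'},\rho(c),\rho(c'))\to\mathbf 0\ \text{ for linked } c,c'.$$

For $\ell=0$, both differences vanish. Let $\ell\ge1$. By induction, each term in (1) tends to the corresponding term in (4). The constant $c$ has depth less than $L$, and its children have depth at most $L-\ell+1$. By induction and the preceding paragraph, the mean in (2) tends to the sum in (5). There are finitely many limits and $\sigma_\ell$ is continuous, so the claim follows. The case $\ell=L$ is the lemma. ∎

### A.3 Proposition 6

**Part 1.** If $r$ derives $H(a,b)$, then $\tau_{ab}\ge\tau$. For a loop rule, $a=b$ as well. The condition, applied to the context of the dataset, therefore gives soundness.

Conversely, let $r$ be sound. Take the dataset consisting of one pair $(a,b)$ of type $\tau'$, with $a\ne b$ for a pair rule and $a=b$ for a loop rule. The rule derives $H(a,b)$ on each $D_n$ of Lemma 5. So $\mathbf e^L_{ab}[H]\ge t$ on each $D_n$, and the inequality passes to the limit.

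**Part 2.** To *lower* a context, replace each type by a fixed atomic type below it, adding the probabilities of pairs that become equal. Mark values in the lowered context with a bar. The matrices are non-negative and the activations non-decreasing, so induction on (4) and (5) gives

$$\bar{\mathbf h}^\ell(u)\le\mathbf h^\ell(u),\qquad\bar{\mathbf e}^\ell(\tau,u,v)\le\mathbf e^\ell(\tau',u,v)\quad\text{for all types }\tau\le\tau'.$$

Hence any violation of the condition yields one with $\tau'=\tau$ in an atomic context. ∎

### A.4 Theorem 3

Let $r$ be monotonic and sound, and let $H(a,b)\in T_r(D)$. By soundness, $a,b$ are linked, say with type $\tau$. Let $u,v$ be nodes of a context, with $u=v$ if $a=b$. For the datasets of Lemma 5, we have $H(a,b)\in T_r(D_n)\subseteq T_{\mathcal M}(D_n)$. In the limit, $\mathbf e^L(\tau,u,v)[H]\ge t$.

By Proposition 6, the pair rule (if $a\ne b$) or the loop rule (if $a=b$) with type $\tau$ and head $H$ is sound. It derives $H(a,b)$ on $D$. There are finitely many link rules, so the first claim follows.

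For the converse, give each pair rule of type $\tau$ a first-layer channel $\mathrm{ReLU}(\tau\cdot\tau_{ab}-\tau\cdot\tau+1)$, computed through $\mathbf A_1$ and $\mathbf B^3_1$. This is 1 if $\tau\le\tau_{ab}$, and 0 otherwise. The second layer adds the channels of the rules with head $H$, and $t=1$. ∎

### A.5 Lemma 11

This lemma is used in all the lower bounds. By Proposition 6, our networks need only be analysed on atomic contexts.

We declare each channel to be a *node channel*, used in the vectors $\mathbf h$, or a *pair channel*, used in the vectors $\mathbf e$. Input and output channels are pair channels.

- A node channel reads node channels through $\mathbf A,\mathbf B^4$, and pair channels through $\mathbf B^1,\mathbf B^2$.
- A pair channel reads pair channels through $\mathbf A,\mathbf B^3$, and node channels through $\mathbf B^1,\mathbf B^2$.

By (4) and (5), the two kinds can then be specified independently, although they share matrices. All values are non-negative, so they can be copied to later layers through $\mathbf A$. In particular, a network can be padded to any greater depth.

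Let the predicates be $R_0,\dots,R_M$. For atomic $\theta$, let $\chi_j(\theta)$ be 1 if its predicate is $R_j$, in either direction, and 0 otherwise. Put

$$p_j(u)=\sum_{\theta,w}\pi_u(\theta,w)\chi_j(\theta),\qquad\xi_j(u)=Mp_j(u).$$

**Lemma 11.** *Let $q$ be a rational polynomial of degree at most 2. On atomic contexts, a ReLU-MAGNN of polynomial size computes $\mathrm{ReLU}(q(p_0(u),\dots,p_M(u)))$ in a node channel at layer 3. If $q$ is affine, layer 1 suffices.*

*Proof.* Layer 1 computes $\chi_j$ through $\mathbf A,\mathbf B^3$, and $p_j$ through $\mathbf B^1,\mathbf B^2$. At $(\theta,u,w)$, layer 2 computes

$$\mathrm{ReLU}(\chi_j(\theta)+p_k(u)-1)=\chi_j(\theta)\,p_k(u).$$

The mean of this channel under $\pi_u$ is $p_j(u)p_k(u)$.

Since $\sum_jp_j=1$, we can write $q=\sum_{j,k}c_{jk}p_jp_k$. With $c=\max|c_{jk}|$, this equals $\sum_{j,k}(c_{jk}+c)p_jp_k-c$. Layer 3 computes this through $\mathbf B^1$, with non-negative weights and bias $-c$. An affine $q$ is likewise of the form $\sum_j(c_j+c)p_j-c$, which layer 1 computes directly. ∎

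Absolute values are obtained from $|q|=\mathrm{ReLU}(q)+\mathrm{ReLU}(-q)$.

### A.6 Theorem 7

**The Linear Program.** Since $\mathbf h^0=\mathbf 0$, the vectors $\mathbf e^0(\theta,u,w)$ and $\mathbf e^1(\theta,u,w)$ depend only on $\theta$. For $\ell=1,2$, let $\mathbf C_\ell$ be the matrix with column $\mathbf B^1_\ell\mathbf e^{\ell-1}(\theta)+\mathbf B^2_\ell\mathbf e^{\ell-1}(\theta^-)$ for each atomic $\theta$. For distributions $\mu,\nu$ on the $2\delta$ atomic types, put

$$F(\mu)=\mathrm{ReLU}(\mathbf b_1+\mathbf C_1\mu),\qquad G(\mu,\nu)=\mathrm{ReLU}\big(\mathbf b_2+\mathbf A_2F(\mu)+\mathbf C_2\mu+\mathbf B^4_2F(\nu)\big).$$

We need $F$ only if $L\ge2$, and $G$ only if $L=3$.

In an atomic context, let $\mu_u$ be the marginal of $\pi_u$ on types, and let $\nu_u=\sum_{\theta,w}\pi_u(\theta,w)\mu_w$. Then $\mathbf h^1(u)=F(\mu_u)$. Each component of $F$ is convex and $\mathbf B^4_2\ge0$, so Jensen's inequality gives $\mathbf h^2(u)\ge G(\mu_u,\nu_u)$.

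Every pair $(\mu,\nu)$ is attained with equality. To see this, let $u$ move to a single node $w$ with types distributed as $\mu$, and let $w$ move to itself with types distributed as $\nu$.

By (4), the argument of the last activation is computed from $\mathbf h^\ell(u)$ and $\mathbf h^\ell(v)$, for $\ell<L$, by ReLU gates and non-negative weights. Its minimum over atomic contexts is therefore the minimum, over four distributions, of a ReLU circuit of polynomial size. For a loop rule, $u$ and $v$ share their two distributions.

Replace each gate $z=\mathrm{ReLU}(s)$ by the constraints $z\ge s$ and $z\ge0$, and minimise. The exact gate values are feasible. Gate outputs carry only non-negative weights, so by induction every feasible point dominates the exact values for its distributions. The linear program thus has the same minimum as the circuit. By Proposition 6, the rule is sound iff $\sigma_L$ of this minimum is at least $t$.

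**Hardness.** We reduce from circuit evaluation. Let the gates be $1,\dots,M$ in topological order, with output $M$. Impose the following affine constraints:

- for an input $g$, $\xi_g$ equals its given value;
- for $g=\lnot i$, $\xi_g=1-\xi_i$;
- for $g=i\land j$, $\xi_g\le\xi_i$, $\xi_g\le\xi_j$ and $\xi_g\ge\xi_i+\xi_j-1$;
- $\xi_M\ge1$.

By Lemma 11, two layers output the sum $\eta$ of the violations at $u$. If the circuit outputs 1, its gate values give a context with $\eta=0$, where $R_0$ takes the remaining probability.

In any atomic context, induction shows that $\xi_g$ is within $(2^g-1)\eta$ of the value of $g$. If the circuit outputs 0, then $1-\eta\le(2^M-1)\eta$, so $\eta\ge2^{-M}$. With $t=2^{-M}$, the rule is therefore sound iff the circuit outputs 0. The reduction uses logarithmic space. ∎

### A.7 Theorem 8

**Upper Bounds.** Here the weights may have either sign. Let $W$ be the sum of the widths of the layers. We define formulas $\phi_k(\bar h)$ which hold iff $\bar h=(\mathbf h^1(u),\dots,\mathbf h^k(u))$ for some node $u$ of some context. Let $\phi_0$ be true, and let

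$$\phi_k(\bar h):=\exists(\pi_i,\theta_i,\bar g_i)_{0\le i\le W}\ \Big(\psi_k\land\bigwedge_{i}\phi_{k-1}(\bar g_i)\Big).$$

The formula $\psi_k$ says that the $\pi_i$ form a distribution, that the $\theta_i$ are types, and that (5) holds for all $\ell\le k$ when successor $i$ has vectors $\bar g_i$. The message $\mathbf m^\ell$ depends only on the type and on the vectors of its two nodes below layer $\ell$. So $\psi_k$ can be written as an existential formula of polynomial size.

The vectors of any node satisfy $\phi_k$. Indeed, $(\mathbf m^1,\dots,\mathbf m^k)$ has at most $W$ components, so by Carathéodory's theorem its mean is a convex combination of $W+1$ of its values. Conversely, suppose that $\phi_k(\bar h)$ holds. Take the disjoint union of contexts realising the $\bar g_i$, and add a node with the given distribution. By induction on $\ell$, its vectors are $\bar h$.

By Proposition 6, a pair rule is unsound iff some $\tau'\ge\tau$ and two tuples satisfying $\phi_{L-1}$ give an output below $t$. For a loop rule, we require equal tuples and symmetric $\tau'$. This existential sentence has polynomial size for fixed $L$, and exponential size in general. We obtain membership in $\forall\mathbb R$ and, by [4], in EXPSPACE.

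To reduce to MIX, fix a map from bit strings $\bar\beta$ of length $\lceil\log_2(W+1)\rceil$ onto $\{0,\dots,W\}$. Replace $\bigwedge_i\phi_{k-1}(\bar g_i)$ by

$$\forall\bar\beta\ \exists\bar g\ \Big(\phi_{k-1}(\bar g)\land\bigwedge_i(\bar\beta\text{ codes }i\to\bar g=\bar g_i)\Big).$$

Now $\phi_{k-1}$ occurs only once in $\phi_k$, and positively. The prenex form is thus an instance of MIX of polynomial size.

**Nested Systems.** The lower bounds pass through an intermediate problem. A *nested system* is a list of definitions

$$P_i(\bar x):=\exists\bar y\ \big(Q_i\land P_{j_1}(\bar z_1)\land\dots\land P_{j_k}(\bar z_k)\big),\qquad1\le i\le n.$$

Here $Q_i$ is a set of equations $q=0$, where each $q$ is an integer polynomial of degree at most 2 in $\bar x,\bar y$. Each *call* $P_j(\bar z)$ has $j<i$ and arguments among $\bar x,\bar y$. The last definition $P_n$ has no parameters.

Starting from $P_n$, replace calls by their definitions, using fresh existential variables. This gives a *call tree* of depth less than $n$, and a quadratic system of at most exponential size, called the *unfolding*. The nested system is *satisfiable* if its unfolding has a real solution. It is *flat* if $n=1$. Flat satisfiability is $\exists\mathbb R$-complete.

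MIX reduces to nested satisfiability. Write the matrix as an existentially quantified quadratic system, by the standard introduction of variables for subterms and subformulas. Then use one definition per quantifier, translating $\forall b\,P(\bar x,b)$ as

$$\exists b,b'\,\big(b=0\land b'=1\land P(\bar x,b)\land P(\bar x,b')\big).$$

Nested satisfiability is also NEXPTIME-hard. By [2], the following problem is NEXPTIME-complete. Given a Boolean formula $\varphi$, decide whether some $A:\{0,1\}^d\to\{0,1\}$ makes $\varphi(\bar z,\bar\imath_1,\bar\imath_2,\bar\imath_3,A(\bar\imath_1),A(\bar\imath_2),A(\bar\imath_3))$ true for all Boolean $\bar z,\bar\imath_1,\bar\imath_2,\bar\imath_3$.

Define $\mathrm{Bit}_0(X,b):=(X=b\land b^2=b)$, and

$$\begin{aligned}\mathrm{Bit}_{k+1}(X,\bar\imath,i,b):=\exists Y,X_0,X_1,b_0,b_1\ \big(&Y=2^{2^k}\land X=X_0+YX_1\land b=b_0+i(b_1-b_0)\\&\land\mathrm{Bit}_k(X_0,\bar\imath,b_0)\land\mathrm{Bit}_k(X_1,\bar\imath,b_1)\big),\end{aligned}$$

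where $Y=2^{2^k}$ abbreviates $k$ squarings. For Boolean $\bar\imath$, the formula $\mathrm{Bit}_k(X,\bar\imath,b)$ holds iff $X$ is an integer in $[0,2^{2^k})$ whose binary digit at address $\bar\imath$ is $b$. The problem is therefore expressed by

$$\exists X\ \forall\bar z,\bar\imath_1,\bar\imath_2,\bar\imath_3\ \exists b_1,b_2,b_3\ \Big(\varphi(\bar z,\bar\imath_1,\bar\imath_2,\bar\imath_3,b_1,b_2,b_3)\land\bigwedge_j\mathrm{Bit}_d(X,\bar\imath_j,b_j)\Big),$$

which translates as above.

**Tolerating Errors.** We use two known bounds. For the first, see [14, Section 3]. The second is [8, Theorem 1], applied to the sum of the squares of the equations.

**Lemma 12.** *There is a constant $c$ such that the following hold for every integer quadratic system of bit size at most $s\ge2$, and every $K\ge s^c$.*

1. *If it has a real solution, it has one whose coordinates have absolute value at most $2^{2^K}$.*
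2. *If it has no solution in the unit cube, then at each point of the cube some equation has $|q|\ge2^{-2^K}$.*

A *chain* of length $K$ consists of the equations $8z_0=1$ and $z_{i+1}=z_i^2$ for $i<K$. Its only solution has output $z_K=8^{-2^K}$. A chain of length $2^k$ has a nested description with $O(k)$ definitions, using

$$\mathrm{Sq}_0(x,y):=(y=x^2),\qquad \mathrm{Sq}_{i+1}(x,y):=\exists z\,(\mathrm{Sq}_i(x,z)\land\mathrm{Sq}_i(z,y)).$$

Suppose that values in $[0,1]$ satisfy each equation of a chain up to $\gamma=z_K/8$. For $0\le a,\gamma\le1/8$, we have $(a+2\gamma)^2+\gamma\le a^2+2\gamma$. Induction therefore gives $z_i\le8^{-2^i}+2\gamma$. Taking $i=K$ yields

$$z_K\le\tfrac43\cdot8^{-2^K}<2^{-2^K}.\tag{6}$$

Now let a nested system have a distinguished variable $\varepsilon$ in its last definition. A *near-solution* assigns values in $[0,1]$ to the variables of the unfolding so that $\varepsilon>0$ and every equation has $|q|\le\varepsilon/8$.

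**Lemma 13.** *From a nested system $\mathcal S$, one can compute in polynomial time a nested system $\mathcal S'$ with a distinguished variable $\varepsilon$, flat if $\mathcal S$ is flat, such that:*

1. *if $\mathcal S$ is satisfiable, then $\mathcal S'$ has a solution in $[0,1]$ with $\varepsilon>0$;*
2. *if $\mathcal S'$ has a near-solution, then $\mathcal S$ is satisfiable.*

*Proof.* Choose $K$ as in Lemma 12 for the unfolding of $\mathcal S$. Add a chain of length $K$ with output $\zeta$ to the last definition, and pass $\zeta$ to all original calls. Replace each original polynomial $q(\bar x)$ by $\zeta^2q((2\bar x-1)/\zeta)$, which is again quadratic. Call the result $\mathcal S_1$.

Every solution of $\mathcal S_1$ has $\zeta=8^{-2^K}\ne0$, and so yields a solution of $\mathcal S$. Conversely, the map $x\mapsto(1+\zeta x)/2$ turns the bounded solution of Lemma 12 into a solution of $\mathcal S_1$ in $[0,1]$.

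Choose $K'$ as in Lemma 12 for the unfolding of $\mathcal S_1$. Obtain $\mathcal S'$ by adding a chain of length $K'$ with output $\varepsilon$. Part 1 is immediate. In a near-solution, (6) gives $\varepsilon<2^{-2^{K'}}$. By Lemma 12, $\mathcal S_1$ then has an exact solution, which proves part 2.

If $\mathcal S$ is flat, then $K,K'$ are polynomial, and we write the chains out. Otherwise we take powers of two with polynomial exponents, and use $\mathrm{Sq}$. ∎

**The Network.**

**Lemma 14.** *From a nested system with a distinguished variable $\varepsilon$, one can compute in polynomial time a ReLU-MAGNN whose output $\mathbf e^L(\tau,u,v)[S]$ is a function $\mathrm{out}(u)$ of $u$ alone, such that:*

1. *if there is a solution in $[0,1]$ with $\varepsilon>0$, then $\mathrm{out}(u)<1$ for some node of an atomic context;*
2. *if $\mathrm{out}(u)<1$ in an atomic context, then there is a near-solution with $0<p_1(u)\le\varepsilon$.*

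*For a flat system, the network has four layers.*

*Proof.* Let $M$ bound the number of variables plus calls in each definition. Use predicates $R_0,\dots,R_M$, with $R=R_0$ and $S=R_1$. Within each definition, number the variables and calls by distinct indices in $\{1,\dots,M\}$, giving $\varepsilon$ index 1. A node $u$ represents variable $j$ by $\xi_j(u)$.

Define the penalty of definition $P_i$ at $u$ by

$$\Phi_i(u)=\sum_{q\in Q_i}|q(\xi(u))|+\sum_{\text{variables }j}\mathrm{ReLU}(\xi_j(u)-1)+\sum_{\text{calls }\kappa}\Big(|\xi_\kappa(u)-1|+\sum_{\theta,w}\pi_u(\theta,w)\chi_\kappa(\theta)\Psi_{i,\kappa}(u,w)\Big).$$

If $\kappa$ calls $P_{i'}$, then

$$\Psi_{i,\kappa}(u,w)=\Phi_{i'}(w)+\sum_{(j,j')}|\xi_j(u)-\xi_{j'}(w)|,$$

where $(j,j')$ ranges over the argument–parameter pairs of the call.

Let $\Lambda$ be four times the largest sum of absolute values of the coefficients of an equation. Every $q$ is then $\Lambda$-Lipschitz on $[0,2]^M$ in the maximum norm. Put

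$$C=8(1+n\Lambda)(2M)^n,\qquad\mathrm{out}(u)=C\,\Phi_n(u)+1-p_1(u).$$

*Computing the output.* Layer 1 holds only the channels $\chi_j$ and $p_j$. By Lemma 11, the terms of $\Phi_i$ that do not involve $\Psi$ are sums of node channels at layer 3. Also, $1-p_1=\sum_{j\ne1}p_j$. For a flat system, layer 4 therefore computes $\mathrm{out}(u)$ through $\mathbf B^1$.

In general, each $|\xi_j(u)-\xi_{j'}(w)|$ is a sum of two pair channels at layer 2, using $-p_j=\sum_{k\ne j}p_k-1$. Let $Z_0$ bound the sum of the terms of any $\Phi_i$ that do not involve $\Psi$. Since $\sum_\kappa p_\kappa\le1$, induction on $i$ bounds every $\Psi$ by $Z=n(Z_0+M^2)$, which has polynomial bit size. Hence

$$\chi_\kappa\Psi_{i,\kappa}=\mathrm{ReLU}(Z\chi_\kappa+\Psi_{i,\kappa}-Z).$$

This is a pair channel at layer $2i+1$. Taking its mean gives $\Phi_i$ as a node channel at layer $2i+2$. The output is computed at layer $2n+3$.

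*Part 1.* Take the call tree as the set of nodes. Each node moves to the child for call $\kappa$ with predicate $R_\kappa$ and probability $1/M$. For each variable $j$ with value $x_j$, it moves to itself with predicate $R_j$ and probability $x_j/M$. With the remaining probability, it moves to itself with predicate $R_0$. Each node has penalty zero for its own definition, so the output at the root is $1-\varepsilon/M<1$.

*Part 2.* Put $\eta=\Phi_n(u)$ and $\beta=(2M)^n\eta$. Since $C\eta<p_1(u)$, we have $p_1(u)>0$ and

$$(1+n\Lambda)\beta<p_1(u)/8\le1/8.\tag{7}$$

We map the call tree into the context, starting with the root at $u$. Suppose that a tree node of depth $d$, with definition $P_i$, is mapped to a node $w$ with $\Phi_i(w)\le(2M)^d\eta\le\beta$. For each of its calls $\kappa$, we have $|\xi_\kappa(w)-1|\le1/2$, so $p_\kappa(w)\ge1/(2M)$. Some successor $w'$ therefore has $\Psi_{i,\kappa}(w,w')\le(2M)^{d+1}\eta$. Map the child for $\kappa$ to $w'$, which maintains the invariant.

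At the image of each tree node, the equations hold up to $\beta$, and the variables lie in $[0,1+\beta]$. Each parameter differs from its argument by at most $\beta$.

Give each variable of the unfolding the value $\min(1,\xi_j(w))$, where $w$ is the image of the tree node that introduces it and $j$ is its index there. Wherever the variable is used, this value is within $n\beta$ of the local one. Every equation thus holds up to $(1+n\Lambda)\beta$. Finally, $\varepsilon=\min(1,Mp_1(u))\ge p_1(u)$. By (7), we have a near-solution. ∎

**Conclusion.** Apply Lemmas 13 and 14 to $\mathcal S$, and set $t=1$. By Proposition 6, the rule $R(x,y)\to S(x,y)$ is unsound iff $\mathcal S$ is satisfiable. Flat systems give $\forall\mathbb R$-hardness for four layers, and padding extends this to every $L\ge4$. General systems give reductions from MIX and from NEXPTIME to unsoundness. ∎

### A.8 Theorem 9

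Apply Lemma 14 to a single chain of length $K$ with output $\varepsilon$, and set $t=1$. The chain has a solution in $[0,1]$ with $\varepsilon>0$, so the rule is unsound.

Let $D$ violate the rule at $(a,b)$, and lower the context of $D$ as in A.3. Then $\mathrm{out}(a)<1$ still holds. Lemma 14 and (6) give $0<p_1(a)<2^{-2^K}$. Since $p_1(a)$ is an integer multiple of $1/|N(a)|$, it follows that $|N(a)|>2^{2^K}$.

A flat chain with $K=k$ gives the first claim. A nested chain with $K=2^k$ gives the second. ∎

### A.9 Theorem 10

Let $\mathcal M$ be a network from Lemma 14. We build a network $\mathcal M'$ over $\{R\}$ with three more layers, whose output has the same infimum over atomic contexts. By Proposition 6, this suffices.

**Decoding Predicates.** Let $\lambda(w)$ be the probability of the type $(1,0)$ at $w$, and put $z=M\lambda(w)$. For $0\le j\le M$, let $g_j$ be the piecewise linear function on $[0,M]$ that interpolates the values $2i^2$ at the integers $i\neq j$, and $2j^2+1$ at $j$. Its second differences are at least 2. It is therefore an affine function plus a non-negative combination of the functions $\mathrm{ReLU}(z-i)$. Put

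$$\tilde\chi_j(w)=g_j(z)-2z^2.$$

Let $i(w)$ be an integer nearest to $z$, and let $d=|z-i(w)|\le1/2$. Then

$$\tilde\chi_j(w)=\max(0,1-|z-j|)+2d(1-d).$$

So every $\tilde\chi_j(w)$ is non-negative, and $\tilde\chi_{i(w)}(w)=1+d-2d^2\ge1$. Thus the vector $\tilde\chi(w)$ dominates the unit vector with index $i(w)$, and equals it when $z$ is an integer.

**The Network.** Layer 1 of $\mathcal M'$ computes the indicators of the two atomic types, their probabilities, and each $\mathrm{ReLU}(z-i)$. By the proof of Lemma 11, any quadratic in $z$ can be formed inside a gate at layer 3. That layer therefore computes each $\tilde\chi_j$ in a node channel.

Layer 4 copies $\tilde\chi_j(w)$ to $(\theta,u,w)$ through $\mathbf B^2$, and computes its mean at $u$ through $\mathbf B^4$. These channels take the roles of $\chi_j$ and $p_j$. Layers $2,\dots,L$ of $\mathcal M$ follow, with $\mathrm{out}$ as the single output channel. In these layers $\mathbf B^3$ is zero, and node channels use only $\mathbf A$ and $\mathbf B^1$, so no reversed pair is read.

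**Comparing the Infima.** Take an atomic context over $\{R\}$, and relabel every transition into $w$ with the predicate $R_{i(w)}$. At all nodes and transitions, layer 4 of $\mathcal M'$ dominates layer 1 of $\mathcal M$ on the relabelled context. Non-negative weights preserve this domination. So the infimum for $\mathcal M'$ is at least that for $\mathcal M$.

Conversely, take an atomic context for $\mathcal M$. Form a context over $\{R\}$ with nodes $(u,i)$ for $0\le i\le M$. The node $(u,i)$ moves to $(w,j)$ with the probability that $u$ moves to $w$ with predicate $R_j$. Independently, the type is $(1,0)$ with probability $i/M$, and $(0,1)$ otherwise.

Then $z=j$ at $(w,j)$, so layer 4 of $\mathcal M'$ reproduces layer 1 of $\mathcal M$ exactly. The output of $\mathcal M'$ at $(u,i)$ therefore equals that of $\mathcal M$ at $u$, and the two infima coincide. ∎
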